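\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hG}{\widehat G}
\newcommand{\hGam}{\widehat\Gamma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RSS}{\mathrm{RSS}}
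\newcommand{\dunes}{\textsc{DuNeS}}
\newcommand{\algoone}{\textsc{Cov-DuNeS}}
\newcommand{\algotwo}{\textsc{VarioGraph}}

\title{Learning Gaussian Graphical Models from Snapshots\\ of an Unmixed Glauber Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known mixing-free methods for learning a Gaussian graphical model from Glauber dynamics read the individual updates of the chain. We show that the updates need not be observed. Our data are snapshots of one trajectory, taken every $h$ sweeps, with no record of what happens in between. For a model with $p$ nodes, maximum degree $d$ and minimum normalized edge strength $\kappa$, we give two algorithms whose guarantees involve no mixing time and no condition number. The first treats the snapshots as independent samples and uses only their sample covariance. Although this matrix can be arbitrarily far from the true covariance, the algorithm recovers the graph from $O(d\kappa^{-2}\log(p/\kappa))$ snapshots spread over any period between $\widetilde O(d/\kappa^{2})$ and $\mathrm{poly}(p/\kappa)$ sweeps. The second runs in polynomial time and needs $\widetilde O(\kappa^{-2}+d^{2}h/\kappa)$ snapshots for every $h\ge1$. This is minimax optimal up to logarithms when $\kappa\le1/(d^{2}h)$. These bounds hold from a zero or a stationary start, and from any other deterministic start after a burn-in proportional to its potential. The proofs rest on a dimension-free estimate, which shows that single-node conditional laws equilibrate in polylogarithmic time however slowly the chain mixes.
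\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian graphical model (GGM) encodes the conditional dependences among $p$ Gaussian variables in the support of their precision matrix. Structure learning asks for this support. From independent samples, the DICE estimator of Misra, Vuffray and Lokhov~\cite{MVL20} finds it with $O(d\kappa^{-2}\log p)$ observations, whatever the conditioning of the model. Here $d$ is the maximum degree and $\kappa$ is the smallest nonzero absolute partial correlation.

Recent work replaces the independent samples by one trajectory of Glauber dynamics, in which nodes resample themselves one at a time~\cite{TRD25,SWMM26,TD26}. We measure time in sweeps, a sweep being $p$ updates. The chain can mix arbitrarily slowly, yet its graph can be learned quickly. Shen, Wu, Majid and Moitra~\cite{SWMM26} do so in polynomial time from $O(d^{3}\kappa^{-5}\log p)$ sweeps. Tirukkonda and Dasarathy~\cite{TD26} reach the optimal power of $\kappa$ with $\widetilde O(d^{2}\kappa^{-2})$ sweeps, at the cost of an exhaustive search. They ask whether a method can be mixing-free, optimal in $\kappa$ and polynomial-time all at once.

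These mixing-free methods need to see single updates. They regress a node on the others at the instants when it is resampled, or they wait for a pattern of consecutive updates such as $i,i,j,i$. Data are seldom recorded at this resolution. A panel survey, a daily price table and a thinned sampler all give the state of the system at regular times, with many unseen changes in between. For such \emph{snapshots}, the only guarantee we know of waits for the chain to mix between observations~\cite{TRD25}. Does learning without mixing depend on seeing the updates?

There are good reasons to expect that it does. In a snapshot, the neighbors of a node have usually reacted to its latest innovation, so the martingale structure behind the existing proofs is lost. The sample covariance is far from the true covariance until the chain mixes, which is why it is set aside in~\cite{TD26}. Regressing each snapshot on the previous one estimates $e^{-h\Theta}$, where $h$ is the spacing and $\Theta$ is the normalized precision matrix. That matrix is dense, and taking its logarithm can amplify errors by a factor exponential in $hd$.

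We show that snapshots are nevertheless enough. Our first algorithm, \algoone{}, runs the dueling neighborhood search \dunes{} of~\cite{TD26} on ordinary sample partial correlations. It is essentially DICE, applied as if the snapshots were independent. The partial correlations it tests turn out to be informative long before the covariance is accurate. To prove this, we write the regression noise as the sum of two martingale differences, one running forward in time and one running backward, plus a small remainder. The covariates are predictable for both.

Our second algorithm, \algotwo{}, uses the order of the snapshots to avoid the exhaustive search. It works with the \emph{variogram}, the covariance of the increments of the trajectory as a function of the lag. Increments have bounded variance even when the states do not. The precision matrix solves a linear equation in the variogram and its derivative, and at a lag of logarithmically many snapshots this derivative can be computed stably. No matrix logarithm is needed.

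Our main contributions are the following. The rates are stated for a zero or a stationary start, and $\widetilde O$ hides polylogarithmic factors.
\begin{itemize}
\item We prove that the conditional law of each node given the others approaches equilibrium at a rate that does not depend on the degree or the spectrum, and depends only logarithmically on $p$ (Proposition~\ref{prop:local}).
\item We prove that \algoone{} succeeds at every spacing $h>0$ under two separate requirements (Theorem~\ref{thm:cov}). The number of snapshots must be that needed by DICE, with the length of the trajectory entering the logarithm. The trajectory must last $\widetilde O(d/\kappa^{2})$ sweeps.
\item We prove that \algotwo{} succeeds in polynomial time from $\widetilde O(\kappa^{-2}+d^{2}h/\kappa)$ snapshots (Theorem~\ref{thm:vario}), and that $\Omega(\kappa^{-2}\log p)$ snapshots are necessary at every spacing (Proposition~\ref{prop:lower}). Taking $h=1$ answers the question of~\cite{TD26} for these starts, while observing the chain only once per sweep.
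\end{itemize}
In two respects our bounds are weaker than those for fully observed trajectories. Their logarithmic factors have larger exponents. They also depend polynomially on the potential of the starting point, whereas the bounds of~\cite{SWMM26,TD26} depend on it logarithmically or not at all.

\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} defines the problem. Section~\ref{sec:local} states the equilibration estimate shared by both analyses. Sections~\ref{sec:cov} and~\ref{sec:vario} treat the two algorithms, and Section~\ref{sec:discussion} compares them. Full proofs appear in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Structure learning from independent samples.}
Exact recovery requires $\Omega(\kappa^{-2}\log p)$ independent samples~\cite{WWR10}. DICE comes within a factor of $d$ of this bound in time $p^{O(d)}$~\cite{MVL20}. Efficient algorithms with no dependence on the condition number are known for special classes~\cite{KKMM20}, and the general case is stated as open in~\cite{SWMM26}. \algotwo{} borrows three devices from this literature: the nodewise Dantzig selector~\cite{CT07,Yuan10}, Liu's bias correction of residual covariances~\cite{Liu13} (see also~\cite{RSZZ15}), and a rescaling of the covariates similar in purpose to that of~\cite{KKMR24}.

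\paragraph{Structure learning from dynamics.}
Bresler, Gamarnik and Shah~\cite{BGS18} introduced the problem for Ising models. Tirukkonda, Rayas and Dasarathy~\cite{TRD25} began the Gaussian theory. Their thinning algorithm applies DICE to snapshots, and its analysis makes them nearly independent under a Dobrushin condition. Theorem~\ref{thm:cov} shows that neither that condition nor near independence is needed. The closest mixing-free results are~\cite{SWMM26,TD26}. We take the search procedure from~\cite{TD26}, together with the idea of using the potential $\norm{x}_\Theta^{2}$ to bound the design.

\paragraph{Weaker observation models.}
Gaitonde, Moitra and Mossel~\cite{GMM25} learn Ising models when only the updates that change the state are seen. Jayakumar, Lokhov, Misra and Vuffray~\cite{JLMV24} learn discrete models from \emph{independent} samples of a metastable distribution. Their observation that single-node conditionals can be nearly correct far from equilibrium has a dynamical Gaussian counterpart in Proposition~\ref{prop:local}. Moment equations for discretely sampled Markov processes are studied by Hansen and Scheinkman~\cite{HS95}.

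\paragraph{Estimation from one trajectory.}
Bento, Ibrahimi and Montanari~\cite{BIM10} learn sparse linear diffusions under stability and incoherence conditions. Simchowitz et al.~\cite{SMTJR18} analyze least squares without mixing when the state is regressed on its past. \algoone{} instead regresses on simultaneous coordinates. The decomposition that we use for this purpose is a discrete-time, nonstationary relative of the forward--backward martingale decomposition of Lyons and Zheng~\cite{LZ88}. We combine it with the method of mixtures~\cite{dlPKL04,AYPS11}.

\section{Setup and Notation}\label{sec:setup}

\textbf{Notation.} We write $[p]=\{1,\dots,p\}$ and $e_i$ for the $i$th basis vector. For $M\succeq0$, put $\ip{x}{y}_M=x^\top My$ and $\norm{x}_M^{2}=\ip{x}{x}_M$. An unadorned norm is Euclidean, and $\norm{M}_{\max}$ is the largest absolute entry of $M$. The letter $C$ denotes a universal constant that may change from line to line.

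\subsection{Gaussian Graphical Models}

Let $\Theta\succ0$ be a $p\times p$ precision matrix and let $\Sigma=\Theta^{-1}$. The edge set $\Ecal$ consists of the pairs $i\ne j$ with $\Theta_{ij}\ne0$, and $S_i$ is the neighborhood of $i$. For $d\ge1$, $p\ge2d+1$ and $\kappa\in(0,1]$, the class $\Mcal(p,d,\kappa)$ consists of all $\Theta\succ0$ with
\[
|S_i|\le d\quad\text{for all }i,\qquad
|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\quad\text{for all }\{i,j\}\in\Ecal .
\]
The dynamics, our hypotheses and both algorithms are equivariant under rescaling of the coordinates. \emph{In the analysis we therefore assume that $\Theta_{ii}=1$ for all $i$.} The algorithms do not know the scales.

\subsection{Glauber Dynamics and Snapshots}

We work in continuous time, as in~\cite{TRD25,SWMM26}. Each node carries an independent Poisson clock of rate one, so a unit of time is one sweep. When the clock of $j$ rings, $X_j$ is resampled from its conditional law under $\Ncal(0,\Sigma)$:
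\begin{equation}\label{eq:update}
X\leftarrow M_jX+\zeta e_j,\qquad M_j:=I-e_je_j^\top\Theta ,
\end{equation}
where $\zeta\sim\Ncal(0,1)$ is a fresh innovation. The matrix $M_j$ is the $\Theta$-orthogonal projection onto the complement of $e_j$. The collection of all clock rings is the \emph{schedule}, denoted by $\omega$.

Let $\Phi_{s,t}$ be the product of the $M_j$ over the updates in $(s,t]$, with later updates on the left. Its $\Theta$-adjoint $\Phi_{s,t}^*=\Sigma\Phi_{s,t}^\top\Theta$ is the product in the opposite order. Each update preserves $\Ncal(0,\Sigma)$. Hence, given $\omega$ and the trajectory up to time $s$,
\begin{equation}\label{eq:transition}
X(t)\sim\Ncal\bigl(\Phi_{s,t}X(s),\,N_{s,t}\bigr),\qquad
N_{s,t}:=\Sigma-\Phi_{s,t}\Sigma\Phi_{s,t}^\top\preceq\Sigma .
\end{equation}

The start $X(0)$ is any Gaussian vector, possibly deterministic, that is independent of the clocks and the innovations. Its \emph{potential} $E_0$ is the least number such that
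\[
\Ebb\bigl[X(0)X(0)^\top\bigr]\preceq E_0\Sigma .
\]
For a deterministic start $x$ we have $E_0=\norm{x}_\Theta^{2}$, as in~\cite{TD26}. The zero start has $E_0=0$ and the stationary start has $E_0=1$. Independent $\Ncal(0,1/\Theta_{ii})$ coordinates give $E_0\le d+1$.

\subsection{Structure Learning Problem}

\paragraph{Observation model.}
Fix a spacing $h>0$ and a burn-in $t_0\ge0$, which may be zero. Put $t_k=t_0+kh$ and $T=nh$. We observe only
\[
X(t_1),\dots,X(t_n),
\]
and must output $\Ecal$ with probability at least $1-\delta$, where $\delta\in(0,1)$. Our bounds use the quantities
\begin{equation}\label{eq:LE}
L:=\log\frac{pn(2+t_n)}{\delta},\qquad \bar E:=1+E_0\,\frac{T}{t_0+T}.
\end{equation}
We always have $\bar E\le1+E_0$. A burn-in $t_0\ge E_0T$ gives $\bar E\le2$ for any start.

\paragraph{A benchmark.}
The lower bounds for independent samples~\cite{WWR10} and for full trajectories~\cite{TRD25,SWMM26} have a common extension to snapshots, proved in Appendix~\ref{app:lower}.

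\begin{proposition}\label{prop:lower}
Let $\kappa\le1/2$ and $X(0)=0$. For every $h>0$ and $t_0\ge0$, an estimator with error probability at most $1/4$ on all of $\Mcal(p,d,\kappa)$ requires $\min\{n,t_n\}\ge\frac{3}{40}\kappa^{-2}\log p$.
\end{proposition}

\section{Local Equilibration}\label{sec:local}

On $\Mcal(p,d,\kappa)$ there is no bound on the time that $N_{0,t}$ takes to approach $\Sigma$. The diagonal of its inverse behaves very differently.

\begin{proposition}[Local equilibration]\label{prop:local}
There is a universal constant $C_0$ such that the following holds with $h_0:=C_0L^{3}$. Fix any $\Theta\succ0$ with unit diagonal, a node $i$, and times $0\le s<t\le t_n$. With probability at least $1-3e^{-10L}$ over the schedule:
\begin{enumerate}
\item[(a)] if $t-s\ge h_0$, then $N_{s,t}\succ0$ and $\displaystyle 1\le(N_{s,t}^{-1})_{ii}\le1+\frac{h_0}{100(t-s)}$;
\item[(b)] $\displaystyle\norm{\Phi_{s,t}^*e_i}_\Theta^{2}\le\frac{h_0}{t-s}$.
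\end{enumerate}
\end{proposition}

The number $1/(N_{s,t}^{-1})_{ii}$ is the variance of $X_i(t)$ given $X_{-i}(t)$, the earlier state $X(s)$ and the schedule. By part (a), it is close to its equilibrium value after polylogarithmically many sweeps. Part (b) bounds the influence of $X(s)$ on the residual $(\Theta X(t))_i$.

The proof, in Appendix~\ref{app:local}, views the innovations as controls. Then $(N_{s,t}^{-1})_{ii}-1$ is the least energy needed to steer the time-reversed chain from $e_i$ to $0$. We steer by adding a weak damping term to $\Theta$, and bound the cost with an exponential supermartingale. This is a quantitative, random-schedule form of null controllability with vanishing energy~\cite{PZ03}.

\section{\algoone{}}\label{sec:cov}

\subsection{Test Statistic}

The search \dunes{} takes a threshold $\tau$ and a statistic $\Psi_{i,A}(j)$, defined for $j\in A\subseteq[p]\setminus\{i\}$ with $|A|=2d$. For each node $i$, it looks for a set $A_1$ of size $d$ such that $\Psi_{i,A_1\cup A_2}(j)\le\tau$ for every disjoint set $A_2$ of size $d$ and every $j\in A_2$. It then fixes one such $A_2$ and joins $i$ to each $j\in A_1$ whose statistic exceeds $\tau$. By~\cite[Proposition~1]{TD26}, which abstracts the argument of~\cite{MVL20}, the output is $\Ecal$ whenever the statistic is finite and \emph{separates}:
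\begin{equation}\label{eq:separation}
\Psi_{i,A}(j)>\tau\iff j\in S_i,\qquad\text{for all }(i,A,j)\text{ with }S_i\subseteq A .
\end{equation}

Let $\bX$ be the $n\times p$ matrix of snapshots, with columns $\bX_j$. Let $P_A$ be the orthogonal projection onto the span of the columns in $A$, and put $\RSS_i(A)=\norm{(I-P_A)\bX_i}^{2}$.

\begin{definition}[\algoone{}]
\algoone{} is \dunes{} with $\tau=\kappa^{2}/16$ and
\[
\Psi_{i,A}(j):=\frac{\RSS_i(A\setminus\{j\})-\RSS_i(A)}{\RSS_i(A)},
\]
where the ratio is set to zero if its denominator vanishes.
\end{definition}

The statistic equals $\hat\rho^{2}/(1-\hat\rho^{2})$, where $\hat\rho$ is the sample partial correlation of $i$ and $j$ given $A\setminus\{j\}$. It depends on the data only through $\bX^\top\bX$. The algorithm needs neither the spacing nor the order of the snapshots.

\subsection{Forward and Backward Innovations}

The next lemma replaces the update-by-update martingale of~\cite{TD26}. It holds for any Gaussian Markov chain with nondegenerate noise, whether or not the chain is stable, reversible or homogeneous.

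\begin{lemma}\label{lem:fb}
Let $X^{0}$ be deterministic and let $X^{k}=A_kX^{k-1}+\nu^{k}$ for $1\le k\le n$. Here the $A_k$ are deterministic matrices and the $\nu^{k}\sim\Ncal(0,N_k)$ are independent, with $N_k\succ0$. Let $\Ncal(\mu_k,\Sigma_k)$ be the law of $X^{k}$. Fix $i$ and put
\[
u_k:=\bigl(\Sigma_k^{-1}(X^{k}-\mu_k)\bigr)_i,\qquad
\xi_k:=(N_k^{-1}\nu^{k})_i,\qquad \xi_k':=u_k-\xi_k .
\]
\begin{enumerate}
\item[(a)] $\xi_k\sim\Ncal\bigl(0,(N_k^{-1})_{ii}\bigr)$ is independent of $(X^{0},\dots,X^{k-1},X^{k}_{-i})$.
\item[(b)] $\xi_k'\sim\Ncal\bigl(0,(N_k^{-1})_{ii}-(\Sigma_k^{-1})_{ii}\bigr)$ is independent of $(X^{k},\dots,X^{n})$.
\item[(c)] If $(N_k^{-1})_{ii}\le\gamma$ for all $k$, and each $w_k$ is a measurable function of $X^{k}_{-i}$, then
\[
\Ebb\exp\Bigl\{\sum_kw_ku_k-2\gamma\sum_kw_k^{2}\Bigr\}\le1 .
\]
\end{enumerate}
\end{lemma}

Up to scale, $u_k$ is the residual of $X_i^{k}$ on the other coordinates of the same state. Apart from its constant, part (c) is the inequality that these residuals would satisfy if the states were independent. The residuals themselves need not be martingale differences in either direction.

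\subsection{Separation of the \algoone{} Test Statistic}

Let $\bg_i:=\bX\Theta e_i$ be the vector of true residuals of node $i$, so that
\begin{equation}\label{eq:regression}
\bX_i=-\sum_{j\in S_i}\Theta_{ij}\bX_j+\bg_i .
\end{equation}
Given the schedule, the snapshots form a Gaussian Markov chain. Proposition~\ref{prop:local} supplies the constant $\gamma$ in Lemma~\ref{lem:fb}, and also shows that $\bg_i$ is close to the vector of the $u_k$. This leads to the following bounds.

\begin{proposition}\label{prop:residual}
There is a universal constant $C$ such that, if
\begin{equation}\label{eq:cov-budget}
n\ge\frac{C\,d\,L}{\kappa^{2}}\qquad\text{and}\qquad T\ge\frac{C\,(d+\bar E)\,L^{5}}{\kappa^{2}},
\end{equation}
then the following holds with probability at least $1-\delta$. For every $i$, and every $b\in\Rbb^{p}$ with $b_i=0$ and at most $3d$ nonzero entries,
\begin{equation}\label{eq:residual}
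0.8\sqrt n\le\norm{\bg_i}\le1.2\sqrt n,\qquad
|\ip{\bg_i}{\bX b}|\le\frac{\kappa\sqrt n}{100}\bigl(\norm{\bX b}+\norm{b}_\infty\bigr).
\end{equation}
\end{proposition}

At node $i$, these inequalities control the noise in~\eqref{eq:regression}. At node $j$, they show that $\bX_j$ is far from the span of a few other columns, which controls the signal.

\begin{lemma}\label{lem:separation}
If $n\ge4$ and~\eqref{eq:residual} holds for all $i$ and $b$ as above, then $\Psi$ satisfies~\eqref{eq:separation} with $\tau=\kappa^{2}/16$.
\end{lemma}

The three statements above are proved in Appendix~\ref{app:cov}.

\subsection{Finite-Sample Guarantee for \algoone{}}

\begin{theorem}\label{thm:cov}
There is a universal constant $C$ for which the following holds. Let $\Theta\in\Mcal(p,d,\kappa)$, $h>0$ and $t_0\ge0$. If~\eqref{eq:cov-budget} holds, then \algoone{} outputs $\Ecal$ with probability at least $1-\delta$.
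\end{theorem}

\begin{proof}
Proposition~\ref{prop:residual} and Lemma~\ref{lem:separation} give~\eqref{eq:separation} with probability at least $1-\delta$. Separation implies exact recovery.
\end{proof}

\begin{remark}
If $n$, $t_n$ and $1/\delta$ are polynomial in $p/\kappa$, then $L=O(\log(p/\kappa))$, and the first condition in~\eqref{eq:cov-budget} reads $n\ge Cd\kappa^{-2}\log(p/\kappa)$. For $E_0=O(d)$, the second condition asks for $\widetilde O(pd/\kappa^{2})$ updates of the underlying chain, with no burn-in. The two algorithms of~\cite{TD26} use $\widetilde O(pd^{2}/\kappa^{2})$ and $\widetilde O(pd^{4}/\kappa^{2})$ updates, all of them observed.
\end{remark}

\section{\algotwo{}}\label{sec:vario}

Convex methods for sparse regression need covariates whose variances are not much larger than their conditional variances. The snapshots lack this property, so we turn to their increments. Throughout this section $h\ge1$ is known. More frequent snapshots can be thinned.

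\subsection{Variogram Identities and Test Statistic}

Let $Y$ be the stationary dynamics. Since $\sum_j(M_j-I)=-\Theta$, we have $\Ebb\Phi_{0,t}=e^{-t\Theta}$. The variogram of $Y$ is therefore
\[
\Gamma(t):=\tfrac12\Ebb\bigl[(Y(t)-Y(0))(Y(t)-Y(0))^\top\bigr]=\Sigma\,(I-e^{-t\Theta}).
\]
It satisfies $\Gamma(t)\preceq\Sigma$, and also $\Gamma(t)\preceq tI$ however large $\Sigma$ is. Differentiating in $t$ gives $\Gamma'=e^{-t\Theta}$ and $\Gamma''=-\Theta e^{-t\Theta}$. So at every lag,
\begin{equation}\label{eq:identities}
\Gamma\Theta+\Gamma'=I,\qquad \Theta\Gamma\Theta+\Theta\Gamma'+\Gamma'\Theta+\Gamma''=\Theta .
\end{equation}
These identities take over the roles of $\Sigma\Theta=I$ and $\Theta\Sigma\Theta=\Theta$.

The snapshots give access to $\Gamma$ only at multiples of $h$, through
\[
\hGam_l:=\frac1{2n}\sum_{k=1}^{n-l}\bigl(X(t_{k+l})-X(t_k)\bigr)\bigl(X(t_{k+l})-X(t_k)\bigr)^\top .
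\]
We recover the derivatives by the classical central differences of order $2m$. For a sequence $(f_l)$ and a center $c$, define
\[
\mathsf D_1^{c}f:=\sum_{l=1}^{m}\frac{\alpha_l}{l}(f_{c+l}-f_{c-l}),\qquad
\mathsf D_2^{c}f:=\sum_{l=1}^{m}\frac{2\alpha_l}{l^{2}}(f_{c+l}-2f_c+f_{c-l}),
\]
where $\alpha_l:=(-1)^{l+1}(m!)^{2}/((m-l)!\,(m+l)!)$. These are the first two derivatives at $c$ of the polynomial that interpolates $f$ at $c-m,\dots,c+m$. Since $|\alpha_l|\le1$, the absolute values of their coefficients sum to at most $2m$ and $14$, respectively.

\begin{lemma}\label{lem:stencil}
Let $c\ge2m$ and $f_l=\Gamma(lh)$. For every $\Theta\succ0$, the matrices $h^{-1}\mathsf D_1^{c}f-\Gamma'(ch)$ and $h^{-2}\mathsf D_2^{c}f-\Gamma''(ch)$ have operator norm at most $4^{1-m}$.
\end{lemma}

The bound is uniform over the spectrum of $\Theta$. Slow modes vary smoothly on the grid, and fast modes have decayed before the smallest lag that is used.

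We now set
\begin{equation}\label{eq:tuning}
m:=\lceil L\rceil,\qquad K:=60m^{3},\qquad \lambda:=\frac{\sqrt\kappa}{8000K^{4}d},
\end{equation}
and average over the two centers $c\in\{2m,2m+1\}$:
\begin{equation}\label{eq:G}
\hG_0:=\frac12\sum_c\hGam_c,\qquad
\hG_1:=\frac1{2h}\sum_c\mathsf D_1^{c}\hGam,\qquad
\hG_2:=\frac1{2h^{2}}\sum_c\mathsf D_2^{c}\hGam .
\end{equation}
With two adjacent centers, $\hG_0$ controls the empirical variogram at every lag. Algorithm~\ref{alg:vario} first estimates the scales of the coordinates. It then solves the first identity in~\eqref{eq:identities} approximately, and uses the second to correct the bias of the solution.

\begin{algorithm}[ht]
\caption{\algotwo{}}\label{alg:vario}
\begin{algorithmic}[1]
\Require snapshots $X(t_1),\dots,X(t_n)$; parameters $h,d,\kappa,L$
\State Form $\hG_0,\hG_1,\hG_2$ by~\eqref{eq:G}, and set $\hat\sigma_j\gets(\hG_0)_{jj}^{1/2}$ for all $j$.
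\State Repeat $m$ times, simultaneously for all $i$:
\[
\hat\sigma_i\gets\min_{b:\,b_i=1}\Bigl\{\norm{b}_{\hG_0}+\lambda\sum_j\hat\sigma_j|b_j|\Bigr\}.
\]
\State Set $w_j\gets2K\hat\sigma_j$. For each $i$, let $\hat b^{i}$ minimize $\sum_{j\ne i}w_j|b_j|$ subject to
\[
b_i=1,\qquad |(\hG_0b+\hG_1e_i)_j|\le\lambda w_iw_j\quad\text{for all }j\ne i .
\]
\State For all $i,j$, set $Q_{ij}\gets(\hat b^{i})^\top\hG_0\hat b^{j}+(\hat b^{i})^\top\hG_1e_j+e_i^\top\hG_1\hat b^{j}+(\hG_2)_{ij}$.
\State For $i\ne j$, set $\hat\theta_{ij}\gets\bigl(Q_{jj}\hat b^{i}_j+Q_{ii}\hat b^{j}_i-Q_{ij}\bigr)/\sqrt{Q_{ii}Q_{jj}}$.
\State \Return $\{\{i,j\}:|\hat\theta_{ij}|>\kappa/2\}$, or $\emptyset$ if some step is undefined.
\end{algorithmic}
\end{algorithm}

The algorithm solves $pm$ second-order cone programs and $p$ linear programs. The cone programs need only be solved to within a factor of $1.01$. The running time is thus polynomial in $p$ and $n$, with an exponent that does not depend on $d$.

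\subsection{Separation of the \algotwo{} Test Statistic}

The empirical variogram concentrates at the parametric rate, with no appeal to mixing.

\begin{proposition}\label{prop:variogram}
Let $h\ge1$ and $n\ge C\bar EL^{5}$, and put $\mathcal A:=\{\Theta e_j,\ h^{-1/2}e_j:j\in[p]\}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:variogram}
\bigl|a^\top\bigl(\hGam_l-\Gamma(lh)\bigr)b\bigr|\le\epsilon:=CL^{7}\sqrt{\bar E/n}
\qquad\text{for all }a,b\in\mathcal A,\ 1\le l\le3m+1 .
\end{equation}
\end{proposition}

The rest of the analysis is deterministic. Write the empirical errors in~\eqref{eq:identities} as
\[
R:=\hG_0\Theta+\hG_1-I,\qquad R':=\Theta\hG_0\Theta+\Theta\hG_1+\hG_1\Theta+\hG_2-\Theta .
\]

\begin{proposition}\label{prop:deterministic}
Suppose that $n\ge4m+2$, that~\eqref{eq:variogram} holds with $\epsilon\le1$, and that $\norm{R}_{\max}\le\lambda$ and $\norm{R'}_{\max}\le\kappa/100$. Then $|\hat\theta_{ij}-\Theta_{ij}|\le\kappa/5$ for all $i\ne j$.
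\end{proposition}

Lemma~\ref{lem:stencil} and both propositions are proved in Appendix~\ref{app:vario}.

\subsection{Finite-Sample Guarantee for \algotwo{}}

\begin{theorem}\label{thm:vario}
There are universal constants $C$ and $c_1$ for which the following holds. Let $\Theta\in\Mcal(p,d,\kappa)$, $h\ge1$ and $t_0\ge0$. If
\begin{equation}\label{eq:vario-budget}
n\ge C\,\bar E\,L^{c_1}\Bigl(\frac1{\kappa^{2}}+\frac{d^{2}h}{\kappa}\Bigr),
\end{equation}
then, with probability at least $1-\delta$, \algotwo{} outputs $\Ecal$ and
\[
\max_{i\ne j}\Bigl|\hat\theta_{ij}-\frac{\Theta_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}\Bigr|\le\frac\kappa5 .
\]
\end{theorem}

\begin{proof}
We work on the event~\eqref{eq:variogram}. The operator norm of $\Theta$ is at most $p$, and $p\,4^{1-m}\le2/n$. Combining~\eqref{eq:identities}, Lemma~\ref{lem:stencil} and the bounds on the coefficients of $\mathsf D_1^{c}$ and $\mathsf D_2^{c}$, we obtain
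\[
\norm{R}_{\max}\le(\sqrt h+2m)\epsilon+\frac2n,\qquad
\norm{R'}_{\max}\le(15+4m)\epsilon+\frac6n .
\]
By~\eqref{eq:tuning}, $\lambda\ge\sqrt\kappa/(CL^{12}d)$. So~\eqref{eq:vario-budget}, with $c_1=40$ and $C$ large, gives all the hypotheses of Proposition~\ref{prop:deterministic}. Thresholding at $\kappa/2$ then recovers $\Ecal$.
\end{proof}

\begin{remark}
Suppose that $\bar E=O(1)$. By Proposition~\ref{prop:lower}, the bound~\eqref{eq:vario-budget} is optimal up to logarithms whenever $\kappa\le1/(d^{2}h)$. For $h=1$ and $\kappa\le d^{-2}$, it also matches the lower bound of $\Omega(\kappa^{-2}\log p)$ sweeps for an observer who sees every update~\cite{TRD25,SWMM26}, again up to logarithms. We have not tried to optimize $c_1$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The snapshot model connects two settings whose condition-free guarantees were proved separately. As $h\to0$ it approaches the fully observed trajectory, and as $h\to\infty$ it approaches independent sampling. Theorem~\ref{thm:cov} shows that one estimator works throughout this range, with only a logarithmic cost for large $h$. Mixing-free learning at the rate $\kappa^{-2}$ therefore does not depend on seeing the updates, or even on knowing the order of the data.

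The order does matter for our efficient algorithm. Increments over a time $h$ have variance $O(h)$, so the spacing takes the place of the condition number in Theorem~\ref{thm:vario}. An efficient algorithm with a polynomial bound in $d$, $1/\kappa$ and $\log p$, uniform in $h$, would also solve the open problem for independent samples, by letting $h\to\infty$.

We leave three questions open. The first is whether snapshots admit comparable guarantees that are uniform over the starting point. Our proofs need the residuals to be near equilibrium, and a start of large potential can prevent this for a long time. The second is the best dependence on $d$ when the edges are strong. The third is whether \algotwo{} can be adapted to unknown or unequal clock rates.

\clearpage
\appendix
\section*{Appendices}

We say that an event is \emph{typical} if it fails with probability $O(e^{-10L})$. The proofs of Propositions~\ref{prop:residual} and~\ref{prop:variogram} each discard events of total probability $O\bigl((pn(2+t_n))^{2}e^{-10L}\bigr)$. Their hypotheses force $n$ to exceed a large constant, so this total is at most $\delta$.

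We use three standard tail bounds.
\begin{enumerate}
\item[(T1)] A Gaussian variable with second moment at most $v$ typically has square at most $CLv$.
\item[(T2)] If $U\in\Rbb^{k}$ is a centered Gaussian vector with covariance at most $vI$, then typically $\bigl|\norm{U}^{2}-\Ebb\norm{U}^{2}\bigr|\le Cv(\sqrt{kL}+L)$~\cite[Lemma~1]{LM00}.
\item[(T3)] A sum of $k$ independent variables of sub-exponential norm at most $v$ is typically within $Cv(\sqrt{kL}+L)$ of its mean~\cite[Theorem~2.8.1]{Ver18}.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

For each pair $\{i,j\}$, let $\Pbb_{ij}$ be the law of the snapshots under $\Theta=I+\kappa(e_ie_j^\top+e_je_i^\top)$. Let $\Pbb_0$ be their law under $\Theta=I$. Fix a pair and condition on the schedule. In each of the intervals $(0,t_1],(t_1,t_2],\dots,(t_{n-1},t_n]$, mark the last update of $i$ and the last update of $j$, if they exist.

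Consider the hybrid process that draws from $\Ncal(0,1)$ at the marked updates and follows the model with the edge at all others. Every updated value of $i$ or $j$ seen in a snapshot comes from a marked update. The snapshots of the hybrid therefore have law $\Pbb_0$.

By the chain rule, each marked update contributes $\kappa^{2}/2$ times the second moment of the other endpoint to the relative entropy of the true process with respect to the hybrid. By~\eqref{eq:transition}, this second moment is at most $1/(1-\kappa^{2})\le4/3$. The expected number of marked updates is at most $2\min\{n,t_n\}$. Data processing gives
\[
D_{\mathrm{KL}}(\Pbb_{ij}\,\|\,\Pbb_0)\le\tfrac43\kappa^{2}\min\{n,t_n\}.
\]
The right side also bounds the mutual information between a uniformly random pair and the data. By Fano's inequality, it must be at least $\frac34\log\binom p2-\log2$. For $p\ge3$ this exceeds $\frac1{10}\log p$. \qed

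\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

By time homogeneity we may take $s=0$. Put $\delta'=e^{-10L}$, $\ell=11L$ and $h_0=43300\,\ell^{3}$. Then $e^{\ell}\ge\max\{e,pt\}/\delta'$. If $t<h_0$, part (a) is empty, and part (b) holds because $\Phi_{0,t}^*$ is a contraction. So assume that $t\ge h_0$, and abbreviate $N=N_{0,t}$ and $\Phi=\Phi_{0,t}$.

\emph{Step 1: a steering problem.}
Let $j_1,\dots,j_J$ be the nodes updated in $(0,t]$, in \emph{reverse} chronological order. From a zero start, the state at time $t$ is $V\zeta$, where $\zeta\in\Rbb^{J}$ lists the innovations and $N=VV^\top$. If every node is updated, suitable innovations lead to any prescribed state. In that case $V$ is onto and $N\succ0$.

Take any sequence $z^{0}=e_i,z^{1},\dots,z^{J}=0$ in which $z^{r}-z^{r-1}$ is a multiple of $e_{j_r}$. Put $a_r=(\Theta z^{r-1})_{j_r}$. Then
\[
M_{j_r}z^{r}=M_{j_r}z^{r-1}=z^{r-1}-a_re_{j_r}.
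\]
So the innovation $a_r$ moves the chain from $z^{r}$ to $z^{r-1}$. Hence $Va=e_i$, which gives $(N^{-1})_{ii}\le\norm{a}^{2}$. By Pythagoras' theorem,
\[
\norm{z^{r-1}}_\Theta^{2}-a_r^{2}=\norm{M_{j_r}z^{r}}_\Theta^{2}=\norm{z^{r}}_\Theta^{2}-(\Theta z^{r})_{j_r}^{2}.
\]
Summing over $r$, we obtain
\begin{equation}\label{eq:cost}
(N^{-1})_{ii}\le1+\sum_{r=1}^{J}(\Theta z^{r})_{j_r}^{2}.
\end{equation}
We call the $r$th summand the cost of the $r$th move. The reversed schedule again consists of independent Poisson clocks. We construct $z$ along it in two phases, each of length $t/2$.

\emph{Step 2: damping.}
Put $\eta=6\ell/t\le1/2$ and $H=(1-\eta)\Theta+\eta I$. This matrix has unit diagonal, and $H\succeq\eta I$. Write $q=Hz$ and $\mathfrak L=z^\top Hz$. In the first phase, a ring at $j$ replaces $z_j$ by $z_j-q_j$. This lowers $\mathfrak L$ by $q_j^{2}$, and $\mathfrak L$ starts at $1$. Hence the $q_j^{2}$ sum to at most $1$ over the moves, and at all times
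\[
|q_j|\le1\ \text{ for all }j,\qquad\eta\norm{z}^{2}\le\mathfrak L\le1 .
\]
After the move we have $(Hz)_j=0$. In terms of the values before the move, its cost is therefore
\[
\frac{\eta^{2}(z_j-q_j)^{2}}{(1-\eta)^{2}}\le8\eta^{2}(z_j^{2}+q_j^{2}).
\]
Let $U$ be the sum of these values $z_j^{2}$ over the moves made so far, and put
\[
F:=1+\norm{z}^{2}+\mathfrak L+\eta U .
\]
The total cost of the phase is at most $8\eta^{2}(U+1)\le8\eta F$, evaluated at its end.

We claim that $W:=\exp(\frac13\sqrt F+\frac29\mathfrak L)$ is a supermartingale. A ring at $j$ changes $F$ by $-2z_jq_j+\eta z_j^{2}$. Define
\[
x_j:=\frac{-2z_jq_j+\eta z_j^{2}}{6\sqrt F},\qquad y_j:=\frac{\eta z_j^{2}}{18\sqrt F}.
\]
Since $z_j^{2}\le F$, $\eta z_j^{2}\le1$ and $F\ge1$, we have $|x_j|\le\frac12$, $y_j\le\frac1{18}$ and $x_j^{2}\le\frac29q_j^{2}+y_j$. By concavity of the square root, the ring multiplies $W$ by at most
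\[
e^{x_j-2q_j^{2}/9}\le e^{x_j-x_j^{2}}e^{y_j}\le(1+x_j)(1+2y_j)\le1+x_j+3y_j .
\]
All clocks have rate one, and $\sum_jz_jq_j=\mathfrak L$. The drift of $W$ is thus at most
\[
W\sum_j(x_j+3y_j)=W\,\frac{\eta\norm{z}^{2}-\mathfrak L}{3\sqrt F}\le0 .
\]
Since $W\ge0$, this proves the claim. Initially $F=3$ and $W<e$. By Markov's inequality, with probability at least $1-\delta'$ the phase ends with $W\le e/\delta'\le e^{\ell}$. Then $F\le9\ell^{2}$, and the phase costs at most $72\eta\ell^{2}=432\,\ell^{3}/t$.

\emph{Step 3: reaching zero.}
During the first phase, the drift of $\mathfrak L$ is $-\norm{q}^{2}\le-\eta\mathfrak L$. This is the usual contraction of randomized coordinate descent~\cite{LL10}. At the end of the phase we therefore have $\Ebb\norm{z}^{2}\le e^{-3\ell}/\eta$.

In the second phase, a ring at $j$ sets $z_j$ to zero. This does not increase $\norm{z}$, and it costs at most $p\norm{z}^{2}$ because the entries of $\Theta$ lie in $[-1,1]$. The rings of the two phases are independent. The expected cost of the second phase is thus at most
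\[
\frac{pt}2\cdot\frac{p\,e^{-3\ell}}{\eta}\le p^{2}t^{2}e^{-3\ell}\le\frac{\delta'}t .
\]
So this cost is at most $1/t$ with probability at least $1-\delta'$. Every node rings in the second phase with probability at least $1-pe^{-t/2}\ge1-\delta'$. In that case $z$ ends at $0$ and $N\succ0$.

\emph{Step 4: conclusion.}
With probability at least $1-3\delta'$, the bound~\eqref{eq:cost} gives $(N^{-1})_{ii}\le1+433\,\ell^{3}/t=1+h_0/(100t)$. Also $N\preceq\Sigma$ gives $(N^{-1})_{ii}\ge1$. This proves (a). For (b), the Cauchy--Schwarz inequality gives $1=\Theta_{ii}^{2}\le(\Theta N\Theta)_{ii}(N^{-1})_{ii}$. By~\eqref{eq:transition},
\[
\norm{\Phi^*e_i}_\Theta^{2}=(\Theta\Phi\Sigma\Phi^\top\Theta)_{ii}=1-(\Theta N\Theta)_{ii}
\le1-\frac1{(N^{-1})_{ii}}\le(N^{-1})_{ii}-1,
\]
and (b) follows from (a). \qed

\section{Proofs for \algoone{}}\label{app:cov}

We first record an estimate that is used again in Appendix~\ref{app:vario}. Since $t_k\ge kt_n/n$ and $1+\log n\le L$,
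\begin{equation}\label{eq:harmonic}
(1+E_0)\sum_{k=1}^{n}\frac1{t_k}\le(1+E_0)\frac{nL}{t_n}\le\frac{\bar EL}{h}.
\end{equation}

\subsection{Forward and backward innovations}

\paragraph{Proof of Lemma~\ref{lem:fb}.}
All the variables are jointly Gaussian, and
\[
\Cov(X^{k},\xi_k)=N_kN_k^{-1}e_i=e_i,\qquad\Cov(X^{k},u_k)=\Sigma_k\Sigma_k^{-1}e_i=e_i .
\]
The first identity shows that $\xi_k$ is uncorrelated with $X^{k}_{-i}$. It is also uncorrelated with the earlier states, which proves (a).

Together, the identities show that $\xi_k'$ is uncorrelated with $X^{k}$. (Equivalently, $u_k=\Ebb[\xi_k\mid X^{k}]$, which is the identity behind denoising score matching~\cite{Vin11}.) It is also uncorrelated with $\nu^{k+1},\dots,\nu^{n}$, so it is independent of $(X^{k},\dots,X^{n})$. In particular it is independent of $u_k$, and its variance follows from $\xi_k=u_k-\xi_k'$. This proves (b).

Both $\xi_k$ and $\xi_k'$ are functions of $(X^{k-1},X^{k})$. Integrating out the factors in the order $k=n,\dots,1$ and using (a), we get
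\[
\Ebb\prod_k\exp\{2w_k\xi_k-2\gamma w_k^{2}\}\le1 .
\]
Integrating them out in the order $k=1,\dots,n$ and using (b), we get the same bound with $\xi_k'$ in place of $\xi_k$. The variable in (c) is the geometric mean of the two products. So (c) follows from the Cauchy--Schwarz inequality. \qed

\subsection{Control of the residuals}

\paragraph{Proof of Proposition~\ref{prop:residual}.}
Put $r=\lceil h_0/h\rceil$. By~\eqref{eq:cov-budget}, both $rdL$ and $\bar EL^{5}/h$ are at most $c\kappa^{2}n$, where $c>0$ can be made as small as we wish by enlarging $C$.

Call an index $k$ \emph{early} if $t_k<h_0$. There are at most $r$ early indices. Split the other indices into $r$ classes according to their residue modulo $r$. Condition on a schedule for which Proposition~\ref{prop:local} holds for all nodes and all intervals $(0,t_k]$ and $(t_k,t_{k+r}]$ within $(0,t_n]$. Write
\[
X(t)=\Phi_{0,t}X(0)+Z(t),
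\]
where $Z$ is the process started from zero. Let $\bX=\mathbf M+\mathbf Z$ be the corresponding decomposition of the data matrix. Define $\bu_i\in\Rbb^{n}$ by setting $u_{ik}=0$ for early $k$ and $u_{ik}=(N_{0,t_k}^{-1}Z(t_k))_i$ otherwise. Given $X(0)$, the snapshots in each class satisfy the hypotheses of Lemma~\ref{lem:fb} with $\gamma=1.01$. The variables $u_k$ of that lemma are the $u_{ik}$.

\emph{Step 1: $\bg_i$ is close to $\bu_i$.}
Suppose that $k$ is not early, and write $N=N_{0,t_k}$. Then
\[
g_{ik}-u_{ik}=\ip{\Phi_{0,t_k}^*e_i}{X(0)}_\Theta+\bigl((\Theta-N^{-1})Z(t_k)\bigr)_i .
\]
The two terms are independent Gaussians, and the second is centered. The first has second moment at most $E_0\norm{\Phi_{0,t_k}^*e_i}_\Theta^{2}\le E_0h_0/t_k$. The second has variance
\[
(\Theta N\Theta)_{ii}-2+(N^{-1})_{ii}\le(N^{-1})_{ii}-1\le h_0/t_k .
\]
So $g_{ik}-u_{ik}$ has second moment at most $(1+E_0)h_0/t_k$. The same bound holds for early $k$, because $\Ebb g_{ik}^{2}\le1+E_0$. By (T1) and~\eqref{eq:harmonic},
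\begin{equation}\label{eq:g-u}
\norm{\bg_i-\bu_i}^{2}\le C\bar EL^{2}h_0/h\le\kappa^{2}n/200^{2}.
\end{equation}

\emph{Step 2: the norm of $\bg_i$.}
Apply Lemma~\ref{lem:fb} in each class to write $\bu_i=\boldsymbol\xi+\boldsymbol\xi'$, with zeros at the early indices. Within a class, the $\xi_k$ are independent with variances in $[1,1.01]$. The $\xi_k'$ are also independent within a class, with variances at most $0.01$. We apply (T2) in each class and sum. The total deviation is at most $C(\sqrt{nrL}+rL)\le n/200$, so
\[
0.98n\le\norm{\boldsymbol\xi}^{2}\le1.02n,\qquad\norm{\boldsymbol\xi'}^{2}\le0.02n .
\]
With~\eqref{eq:g-u}, the triangle inequality gives the first part of~\eqref{eq:residual}.

\emph{Step 3: a crude bound on $\mathbf Z$.}
At an update of $j$, let $\zeta'$ be the value of $(\Theta Z)_j$ just before the update. Then $Z_j$ changes by $\zeta-\zeta'$, and $\norm{Z}_\Theta^{2}$ changes by $\zeta^{2}-\zeta'^{2}$. Since $Z(0)=0$, we have $\sum\zeta'^{2}\le\sum\zeta^{2}$, where the sums run over the $J$ updates in $(0,t_n]$. Hence, for $t\le t_n$,
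\[
\norm{Z(t)}^{2}\le\Bigl(\sum|\zeta-\zeta'|\Bigr)^{2}\le4J\sum\zeta^{2}.
\]
Unconditionally, $J$ is Poisson with mean $pt_n$. So the Frobenius norm satisfies $\Ebb\norm{\mathbf Z}_F^{2}\le4n\Ebb J^{2}\le4e^{2L}$. The event $\norm{\mathbf Z}_F^{2}\le\Lambda:=e^{12L}$ is therefore typical.

\emph{Step 4: self-normalization.}
Condition on the schedule and on $X(0)$. Fix $i$ and a set $B\subseteq[p]\setminus\{i\}$ with $|B|\le3d$. For $w=\bX_Bb$, we apply Lemma~\ref{lem:fb}(c) to $rw$ in each class. H\"older's inequality across the $r$ classes then gives
\[
\Ebb\exp\{\ip{\bu_i}{w}-3r\norm{w}^{2}\}\le1 .
\]
Put $V=\bX_B^\top\bX_B$ and $y=\bX_B^\top\bu_i$. After rescaling $b$, this says that $\Ebb\exp\{b^\top y/\sqrt{6r}-b^\top Vb/2\}\le1$ for every $b$. The matrix
\[
V_0:=\frac{\mathbf M_B^\top\mathbf M_B+I}{3p\Lambda}
\]
is fixed by the conditioning. Integrating over $b\sim\Ncal(0,V_0^{-1})$ gives
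\[
\Ebb\Bigl[\det(I+V_0^{-1}V)^{-1/2}\exp\Bigl\{\frac{y^\top(V+V_0)^{-1}y}{12r}\Bigr\}\Bigr]\le1 .
\]
There are at most $p^{3d+1}$ pairs $(i,B)$. By Markov's inequality, the variable in brackets is typically at most $e^{(3d+11)L}$ for all pairs at once.

On the event of Step 3, we have $V\preceq2\mathbf M_B^\top\mathbf M_B+2\Lambda I\preceq6p\Lambda^{2}V_0$. Thus $\log\det(I+V_0^{-1}V)\le CdL$, and so $y^\top(V+V_0)^{-1}y\le CrdL$. On the same event, $\norm{\mathbf M_Bb}^{2}\le2\norm{\bX_Bb}^{2}+2\Lambda\norm{b}^{2}$. This gives $b^\top V_0b\le\norm{\bX_Bb}^{2}+\norm{b}_\infty^{2}$. By the Cauchy--Schwarz inequality,
\[
|\ip{\bu_i}{\bX_Bb}|\le\sqrt{CrdL}\,\sqrt{2\norm{\bX_Bb}^{2}+\norm{b}_\infty^{2}}
\le\frac{\kappa\sqrt n}{200}\bigl(\norm{\bX_Bb}+\norm{b}_\infty\bigr).
\]
Together with~\eqref{eq:g-u}, this proves the second part of~\eqref{eq:residual}. \qed

\subsection{Separation}

\paragraph{Proof of Lemma~\ref{lem:separation}.}
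Put $\Delta=\kappa\sqrt n/100$. We first show that every $b$ with at most $2d$ nonzero entries satisfies
\begin{equation}\label{eq:design}
\norm{\bX b}\ge\tfrac12\sqrt n\,\norm{b}_\infty .
\end{equation}
We may assume that $b_j=\norm{b}_\infty=1$. Let $b'=b-\Theta e_j$. Then $b'_j=0$, $\norm{b'}_\infty\le2$, and $b'$ has at most $3d$ nonzero entries. Since $\bX b=\bg_j+\bX b'$, the bounds~\eqref{eq:residual} at node $j$ give
\[
\norm{\bX b}^{2}\ge\norm{\bg_j}^{2}+\norm{\bX b'}^{2}-2\Delta(\norm{\bX b'}+2)\ge0.64n-\Delta^{2}-4\Delta\ge n/4 .
\]

Now fix $(i,A,j)$ with $S_i\subseteq A$. By~\eqref{eq:residual} and~\eqref{eq:design},
\[
\norm{P_A\bg_i}\le\Delta(1+2/\sqrt n)\le\kappa\sqrt n/50 .
\]
By~\eqref{eq:regression}, $\RSS_i(A)=\norm{\bg_i}^{2}-\norm{P_A\bg_i}^{2}$, which lies in $[0.63n,1.44n]$. Let $P=P_A-P_{A\setminus\{j\}}$. The numerator of $\Psi_{i,A}(j)$ is
\[
\norm{P\bX_i}^{2}=\norm{P\bg_i-\Theta_{ij}P\bX_j}^{2}.
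\]
If $j\notin S_i$, this gives $\Psi_{i,A}(j)\le\kappa^{2}/(2500\cdot0.63)<\tau$. Suppose instead that $j\in S_i$. We have $P\bX_j=\bX b$ for a vector $b$ supported on $A$ with $b_j=1$. So $\norm{P\bX_j}\ge\sqrt n/2$ by~\eqref{eq:design}, and $\Psi_{i,A}(j)\ge(0.48\kappa)^{2}/1.44>\tau$. \qed

\section{Proofs for \algotwo{}}\label{app:vario}

\subsection{Numerical differentiation}

\paragraph{Proof of Lemma~\ref{lem:stencil}.}
All the matrices involved are functions of $\Theta$, so it suffices to treat one eigenvalue $\theta>0$. Put $x=h\theta$ and $\varphi(s)=(1-e^{-sx})/x$. The corresponding eigenvalues of $\Gamma(sh)$, $\Gamma'(sh)$ and $\Gamma''(sh)$ are $h\varphi(s)$, $\varphi'(s)$ and $\varphi''(s)/h$. For $s\ge m$ and $r\ge1$,
\[
|\varphi^{(r)}(s)|=x^{r-1}e^{-sx}\le(r-1)!/m^{r-1}.
\]
So every divided difference of $\varphi$ of order $r$ on $[m,\infty)$ is at most $1/(rm^{r-1})$ in absolute value.

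The error of interpolation at $c-m,\dots,c+m$ is $\varphi[c-m,\dots,c+m,s]\,\pi(s)$, where $\pi(s)=\prod_{|l|\le m}(s-c-l)$. We have $\pi(c)=\pi''(c)=0$ and $|\pi'(c)|=(m!)^{2}$. The first two derivatives of the error at $c$ are therefore
\[
\varphi[c-m,\dots,c+m,c]\,\pi'(c)\qquad\text{and}\qquad2\,\varphi[c-m,\dots,c+m,c,c]\,\pi'(c).
\]
These divided differences have orders $2m+1$ and $2m+2$. Both expressions are thus at most $(m!/m^{m})^{2}\le4^{1-m}$ in absolute value. Since $h\ge1$, the lemma follows. \qed

\subsection{Concentration of the variogram}

\paragraph{Proof of Proposition~\ref{prop:variogram}.}
Let $Y$ have the same schedule and innovations as $X$, with an independent start $Y(0)\sim\Ncal(0,\Sigma)$. Then $D:=X-Y$ satisfies $D(t)=\Phi_{0,t}D(0)$. The vector $D(0)$ is Gaussian, with second moment matrix at most $(1+E_0)\Sigma$. Fix a lag $l\le3m+1\le7L$. For $a\in\mathcal A$, define $U_a,W_a\in\Rbb^{n-l}$ by
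\[
U_{a,k}=a^\top\bigl(Y(t_{k+l})-Y(t_k)\bigr),\qquad W_{a,k}=a^\top\bigl(D(t_{k+l})-D(t_k)\bigr).
\]
Then $a^\top\hGam_lb=\ip{U_a+W_a}{U_b+W_b}/(2n)$.

\emph{Step 1: good schedules.}
Call a schedule \emph{good} if the following hold for every node $j$.
\begin{enumerate}
\item[(i)] Node $j$ is updated at most $ChL$ times in each interval $(t_k,t_{k+1}]$.
\item[(ii)] $|\ip{e_j}{\Phi_{t_k,t_{k'}}e_j}_\Theta|\le2h_0/(t_{k'}-t_k)$ for all $1\le k<k'\le n$.
\item[(iii)] $\norm{\Phi_{0,t_k}^*e_j}_\Theta^{2}\le h_0/t_k$ for all $k\in[n]$, and $\norm{\Phi_{0,s-}^*e_j}_\Theta^{2}\le h_0/s$ for every update time $s\le t_n$ of $j$.
\end{enumerate}
Each bound in (i) is typical, by the Poisson tail bound. For (ii), let $s$ be the midpoint of $t_k$ and $t_{k'}$. The inner product equals $\ip{\Phi_{s,t_{k'}}^*e_j}{\Phi_{t_k,s}e_j}_\Theta$. By time reversal, $\Phi_{t_k,s}$ has the same law as $\Phi_{t_k,s}^*$. So Proposition~\ref{prop:local}(b) bounds the norms of both vectors. It also gives the first part of (iii).

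For the second part of (iii), the bound at time $s$ depends only on the schedule strictly before $s$. The expected number of updates that violate it is the integral of the failure probability over $s\le t_n$, summed over nodes. This is at most $3pt_ne^{-10L}$.

\emph{Step 2: fluctuations given the schedule.}
Given $\omega$, the process $Y$ is centered Gaussian, and $Y(t)\sim\Ncal(0,\Sigma)$ at all times. An update of $j$ changes $Y_j$ by $\zeta-\zeta'$, where $\zeta'$ is the value of $(\Theta Y)_j$ just before the update. The variable $\zeta'$ is standard normal and independent of $Y_{-j}$. The later trajectory depends only on $Y_{-j}$ and on the innovations from this update onward. So the variables $\zeta'$ at different updates are independent, as are the $\zeta$. The vector of all jumps of $Y$ therefore has covariance at most $4I$.

Let the schedule be good. If $a=h^{-1/2}e_j$, then $\sqrt h\,U_a$ is the image of the jump vector under a $0$--$1$ matrix. By (i), this matrix has row sums at most $ClhL$, and its column sums are at most $l$. Its squared operator norm is at most the product of these bounds. Hence $\Cov(U_a\mid\omega)\preceq CL^{3}I$.

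If $a=\Theta e_j$, then the conditional covariance of $a^\top Y(t_k)$ and $a^\top Y(t_{k'})$ is the inner product in (ii). The covariance matrix of $(a^\top Y(t_k))_k$ thus has absolute row sums at most $1+4h_0L/h\le CL^{4}$. So in both cases $\Cov(U_a\mid\omega)\preceq CL^{4}I$. Applying (T2) to $U_a\pm U_b$ and to $U_a$ gives
\begin{equation}\label{eq:quenched}
\bigl|\ip{U_a}{U_b}-\Ebb[\ip{U_a}{U_b}\mid\omega]\bigr|\le CL^{5}\sqrt n,\qquad\norm{U_a}^{2}\le CL^{4}n .
\end{equation}

\emph{Step 3: fluctuations of the schedule.}
In this step we do not condition on the schedule being good. Put $\chi_k=\Ebb[U_{a,k}U_{b,k}\mid\omega]$. The conditional law of $Y(t_k)$ does not depend on $\omega$. So $\chi_k$ depends only on the rings in $(t_k,t_{k+l}]$, and its mean is $2a^\top\Gamma(lh)b$.

The bound on the jump covariance gives $|\chi_k|\le4+4J_k/h$. Here $J_k$ counts the updates in $(t_k,t_{k+l}]$ of the one or two nodes that define $a$ and $b$. It is Poisson with mean at most $2lh$, so $\chi_k$ has sub-exponential norm at most $Cl$. The $\chi_k$ within a residue class modulo $l$ are independent. We apply (T3) in each class and use $|a^\top\Gamma(lh)b|\le l$ to replace $n-l$ by $n$. This gives
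\begin{equation}\label{eq:annealed}
\bigl|\Ebb[\ip{U_a}{U_b}\mid\omega]-2n\,a^\top\Gamma(lh)b\bigr|\le CL^{3}\sqrt n .
\end{equation}

\emph{Step 4: the initial condition.}
Let the schedule be good. By (iii) and (T1),
\[
(\Theta D)_j^{2}\le CL(1+E_0)h_0/s
\]
at every snapshot time $s$, and just before every update of $j$ at a time $s\le t_n$. The union bound here runs over $pn+pt_n$ events in expectation. An update of $j$ changes $D_j$ by $-(\Theta D)_j$. By (i), for either type of $a\in\mathcal A$,
\[
\bigl(a^\top(D(t_{k+1})-D(t_k))\bigr)^{2}\le ChL^{3}(1+E_0)h_0/t_k .
\]
By~\eqref{eq:harmonic}, these squares sum to at most $C\bar EL^{7}$. Passing to lag $l$ costs a factor of at most $l^{2}$, so $\norm{W_a}^{2}\le C\bar EL^{9}$.

By~\eqref{eq:quenched} and $n\ge\bar EL^{5}$, the terms of $\ip{U_a+W_a}{U_b+W_b}$ that involve $W_a$ or $W_b$ total at most
\[
CL^{13/2}\sqrt{\bar En}+C\bar EL^{9}\le CL^{7}\sqrt{\bar En}.
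\]
Adding~\eqref{eq:quenched} and~\eqref{eq:annealed} and dividing by $2n$ proves~\eqref{eq:variogram}, after a union bound over $a$, $b$ and $l$. \qed

\subsection{Separation}

\paragraph{Proof of Proposition~\ref{prop:deterministic}.}
From~\eqref{eq:variogram} and the bounds $\Gamma(t)\preceq\Sigma$ and $\Gamma(t)\preceq tI$, we have
\begin{equation}\label{eq:sizes}
\norm{\Theta e_j}_{\hG_0}^{2}\le2,\qquad(\hGam_l)_{jj}\le(l+1)h\qquad\text{for all }j\text{ and }l\le3m+1 .
\end{equation}

\emph{Step 1: a lower bound on the design.}
Every sequence $x_1,\dots,x_n$ satisfies
\begin{align*}
x_{k+1}-x_k&=(x_{k+2m+1}-x_k)-(x_{k+2m+1}-x_{k+1})\\
&=(x_{k+1}-x_{k-2m})-(x_k-x_{k-2m}).
\end{align*}
Since $n\ge4m+2$, for each $k<n$ at least one of the two lines has all its indices in range. Choose such a line for each $k$. Each increment of lag $2m$ or $2m+1$ is then used at most twice. Hence $\hGam_1\preceq4(\hGam_{2m}+\hGam_{2m+1})=8\hG_0$, and so $\hGam_l\preceq l^{2}\hGam_1\preceq8l^{2}\hG_0$.

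Now take any $v\in\Rbb^{p}$. By the definition of $R$,
\[
v_j=v^\top\hG_0\Theta e_j+v^\top\hG_1e_j-v^\top Re_j .
\]
By~\eqref{eq:sizes} and the Cauchy--Schwarz inequality,
\[
|v^\top\hG_0\Theta e_j|\le\sqrt2\,\norm{v}_{\hG_0},\qquad
|v^\top\hGam_le_j|\le l\sqrt{8(l+1)h}\,\norm{v}_{\hG_0}.
\]
The matrix $\hG_1$ is a combination of the $\hGam_l$ with $l\le3m+1\le4m$, and its coefficients have total absolute value at most $2m/h$. Since $h\ge1$ and $K=60m^{3}$, we conclude that
\begin{equation}\label{eq:coercive}
\norm{v}_\infty\le K\norm{v}_{\hG_0}+\lambda\norm{v}_1\qquad\text{for all }v\in\Rbb^{p}.
\end{equation}

\emph{Step 2: the scales.}
Taking $v=e_j$ in~\eqref{eq:coercive} shows that initially $\hat\sigma_j\ge1/(2K)$. Suppose that this bound holds for all $j$ before a round. By~\eqref{eq:coercive}, every $b$ with $b_i=1$ has objective value at least
\[
\frac{K\norm{b}_{\hG_0}+\lambda\norm{b}_1}{2K}\ge\frac1{2K}.
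\]
So the lower bound persists.

For an upper bound, take $b=\Theta e_i$, for which $\lambda\norm{b}_1\le\lambda(d+1)\le1/4$. A round then maps $\bar\sigma=\max_j\hat\sigma_j$ to at most $3/2+\bar\sigma/2$, even if the minimum is overestimated by a factor of $1.01$. Initially $\bar\sigma\le\sqrt{(2m+2)h}\le2^{m+1}$, because $h\le e^{m}$. After $m$ rounds we have $\bar\sigma\le5$. Therefore $1\le w_j\le10K$ for all $j$.

\emph{Step 3: the linear programs.}
Fix $i$. The vector $\Theta e_i$ is feasible, because $(\hG_0\Theta e_i+\hG_1e_i)_j=R_{ji}$ for $j\ne i$. Put $v^{i}=\hat b^{i}-\Theta e_i$, so that $v^{i}_i=0$. Optimality gives $\sum_{j\notin S_i}w_j|v^{i}_j|\le\sum_{j\in S_i}w_j|v^{i}_j|$. Hence
\[
\norm{v^{i}}_1\le\sum_jw_j|v^{i}_j|\le20Kd\norm{v^{i}}_\infty .
\]
Both vectors are feasible, so $|(\hG_0v^{i})_j|\le2\lambda w_iw_j$ for $j\ne i$. It follows that
\[
\norm{v^{i}}_{\hG_0}^{2}\le400K^{2}\lambda d\norm{v^{i}}_\infty .
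\]
We insert these two bounds in~\eqref{eq:coercive} and use $20K\lambda d\le1/2$. This yields $\norm{v^{i}}_\infty\le1600K^{4}\lambda d$. By the choice of $\lambda$ in~\eqref{eq:tuning},
\begin{equation}\label{eq:pilot}
\norm{v^{i}}_\infty\le\frac{\sqrt\kappa}5,\qquad
\norm{v^{i}}_{\hG_0}^{2}\le\frac\kappa{100},\qquad
\lambda\norm{v^{i}}_1\le\frac\kappa{100}.
\end{equation}

\emph{Step 4: bias correction.}
Substitute $\hat b^{i}=\Theta e_i+v^{i}$ in the definition of $Q_{ij}$. For all $i$ and $j$,
\[
Q_{ij}=\Theta_{ij}+v^{i}_j+v^{j}_i+\Bigl[R'_{ij}+(v^{i})^\top Re_j+(v^{j})^\top Re_i+(v^{i})^\top\hG_0v^{j}\Bigr].
\]
By~\eqref{eq:pilot} and the hypotheses, the bracket is at most $\kappa/25$ in absolute value. Taking $j=i$ gives $|Q_{ii}-1|\le\kappa/25$. For $i\ne j$, the first-order errors cancel:
\[
|\hat b^{i}_j+\hat b^{j}_i-Q_{ij}-\Theta_{ij}|\le\kappa/25 .
\]
Since $|\hat b^{i}_j|$ and $|\hat b^{j}_i|$ are at most $1.2$, the numerator of $\hat\theta_{ij}$ is within $3.4\kappa/25$ of $\Theta_{ij}$. Its denominator is within $\kappa/25$ of $1$. As $|\Theta_{ij}|\le1$, we conclude that
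\[
|\hat\theta_{ij}-\Theta_{ij}|\le\frac{4.4\kappa/25}{0.96}<\frac\kappa5 .
\]
This completes the proof. \qed

\end{document}
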